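\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem*{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\bpsi}{\bar\psi}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bth}[1]{\boldsymbol{\theta}_{\cdot #1}}
\newcommand{\bde}[1]{\boldsymbol{\delta}_{\cdot #1}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}

\title{A short identifiability analysis of the Multinomial Processing Tree-IRT model for picture naming \\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

The errors that a person with aphasia makes when naming pictures carry information about which stage of word production is impaired. The IRT-MPT model of Walker et al.\ (2018) is designed to extract this information from the Philadelphia Naming Test. Womack et al.\ (2023) showed that the model is not identifiable, and that identification can fail only when all phonological abilities are equal or all phonological difficulties are equal. We give a short proof of both statements in the same setting: fixed effects, a common set of items, and branch probabilities strictly between zero and one. The proof uses one $2\times2$ determinant twice and needs no division into cases. It yields a necessary and sufficient condition for a parameter vector to be identified, which covers the two cases omitted from the earlier analysis and corrects one of its intermediate claims.

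\section{Understanding the Question}

In a naming test, a respondent is shown a series of pictures and each answer is scored as correct or assigned to an error category. \citet{walker} describe the answer as the result of a passage through a multinomial processing tree (MPT), with branch probabilities supplied by Item Response Theory (IRT). The fitted parameters are read as measures of separate cognitive abilities, so it matters whether the distribution of the answers determines them. We call a parameter vector \emph{identified} if no other vector gives the same distribution. The model is \emph{identifiable} if every vector is identified.

\citet{womack} studied this question, and theirs is the only earlier analysis of it that we know. Their main conclusion is that the model is not identifiable, which they show by constructing a family of unidentified vectors. They also show that the \emph{Attempt} and \emph{LexSel} parameters are always determined, and that the whole vector is identified when the \emph{Phon} probability varies over both respondents and items. With at least two respondents and two items, the model is therefore generically identifiable in the sense of \citet{allman}. Their argument splits the exceptional vectors into three cases. In one of these it solves for the alternative abilities, difficulties and intercepts of each affected process, and the other two are omitted.

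The proof below never solves for an ability, a difficulty or an intercept. It uses the multiplicative form of the model of \citet{rasch}, in which the IRT assumption says that a matrix of odds has rank one. Both of the nontrivial rank conditions then become the same question: when does a rank-one matrix keep rank one after a constant is added to its entries? Answering it once gives necessity and sufficiency together, in all three cases.

Several ingredients are due to \citet{womack}: the seven quantities of Section~\ref{sec:prob}, the one-parameter transformation of Section~\ref{sec:high} with its range, and the identity behind our lemma, which they obtain in exponential form for the \emph{Phon} process. We derive all of these again. What is new is the reduction of the rest of their analysis to that identity and to the single formula \eqref{eq:new2}, and the exact criterion that results. One of their intermediate claims, that the \emph{LexPhon} abilities must all vanish in the case they treat, is false. Section~\ref{sec:cases} gives a counterexample and the correct condition. The overlooked solutions are of the kind found by \citet{maris} in the three-parameter logistic model with equal discriminations.

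\section{Architecture of the Model}

Each of $T\geq1$ respondents, indexed by $t$, answers each of $K\geq1$ items, indexed by $k$, and the answers are independent. The processes $s=1,\ldots,8$ are \emph{Attempt}, \emph{Sem}, \emph{LexSem}, \emph{LexPhon}, \emph{LexSel}, \emph{Phon}, \emph{Word-T} and \emph{Word-L}. Process $s$ succeeds with probability $\psi_{stk}\in(0,1)$. The probabilities $\psi_{2tk}=\psi_{2t}$, $\psi_{7tk}=\psi_{7k}$ and $\psi_{8tk}=\psi_8$ are free parameters. For $s\in\{1,3,4,5,6\}$,
\begin{equation}
\label{eq:irt}
\log\frac{\psi_{stk}}{1-\psi_{stk}}=\theta_{ts}-\delta_{ks}+\beta_s,
\qquad \sum_{t}\theta_{ts}=\sum_{k}\delta_{ks}=0 .
\end{equation}

We regard each $\psi_s$ as a $T\times K$ matrix, and \emph{all arithmetic on matrices is entrywise}. Write $\bpsi_s=1-\psi_s$, and let $x_s=\psi_s/\bpsi_s$ be the matrix of odds. A positive matrix has rank one when its entries have the form $u_tv_k$ with $u_t,v_k>0$, or equivalently when its $2\times2$ minors vanish. Products and quotients of such matrices again have rank one. Call a matrix \emph{one-way} if it does not depend on $t$ or does not depend on $k$. A positive one-way matrix has rank one.

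Equation \eqref{eq:irt} is a bijection between the triples $(\bth{s},\bde{s},\beta_s)$ and the positive rank-one matrices $x_s$. Its inverse is read from the row, column and overall means of $\log x_s$. The matrix $x_s$ is free of $t$ exactly when $\bth{s}=\bzero$, and free of $k$ exactly when $\bde{s}=\bzero$. A parameter vector $\bom$ is thus the same thing as a list of eight matrices $\psi_s$, with entries in $(0,1)$, such that
\begin{equation}
\label{eq:model}
\begin{gathered}
x_1,\ x_3,\ x_4,\ x_5,\ x_6\text{ have rank one},\\
\psi_2\text{ is free of }k,\qquad \psi_7\text{ is free of }t,\qquad \psi_8\text{ is constant}.
\end{gathered}
\end{equation}

\section{Probability equations to work with}
\label{sec:prob}

The response categories are Correct (C), Mixed (M), Neologism (N), Formal (F), Semantic (S), Abstruse Neologism (AN), Unrelated (U) and Non-naming Attempt (NA). With $g=\psi_1\psi_2\psi_3$, the tree assigns them the probabilities
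\begin{align*}
P(\mathrm{C})&=g\,\psi_4\psi_5\psi_6, &
P(\mathrm{S})&=g\,\psi_6/x_3,\\
P(\mathrm{M})&=g\,\psi_4\bpsi_5\psi_6, &
P(\mathrm{AN})&=(\psi_1-g)\,\bpsi_6\bpsi_8,\\
P(\mathrm{N})&=g\,\bpsi_6\bpsi_7, &
P(\mathrm{U})&=\psi_1\bpsi_2\psi_6+(\psi_1-g)\,\bpsi_6\psi_8,\\
P(\mathrm{F})&=g\,(\bpsi_4\psi_6+\bpsi_6\psi_7), &
P(\mathrm{NA})&=\bpsi_1 .
\end{align*}
The left column sums to $g$, and the first three entries on the right sum to $\psi_1-g>0$. The distribution therefore determines $\psi_1$ and $g$, and then, by division, all of
\begin{equation}
\label{eq:seven}
\psi_1,\qquad \psi_5,\qquad \bpsi_6\bpsi_8,\qquad \bpsi_6\bpsi_7,\qquad
\psi_6/x_3,\qquad \psi_4\psi_6,\qquad \psi_2\psi_3 .
\end{equation}
Conversely, these seven matrices determine every category probability, with $P(\mathrm{F})$ and $P(\mathrm{U})$ obtained by subtraction. So two parameter vectors give the same distribution exactly when they agree on \eqref{eq:seven}.

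\section{Identifiability at a high level}
\label{sec:high}

Suppose that $\bom$ and $\bom'$ agree on \eqref{eq:seven}. Define a number $h$ and a matrix $y$ by
\[
1-h=\bpsi_8/\bpsi_8',\qquad y=x_6+h .
\]
In the notation of \citet{womack}, $h=1-\eta$. The third entry of \eqref{eq:seven} gives $\bpsi_6'=(1-h)\bpsi_6$. Hence $\psi_6'=y\bpsi_6$ and $\psi_6'/\psi_6=y/x_6$. Each of the other entries now determines one more primed matrix:
\begin{subequations}
\label{eq:new}
\begin{gather}
\label{eq:new1}
\psi_1'=\psi_1,\qquad \psi_5'=\psi_5,\qquad
\bpsi_7'=\frac{\bpsi_7}{1-h},\qquad \bpsi_8'=\frac{\bpsi_8}{1-h},\\
\label{eq:new6}
x_6'=\frac{y}{1-h},\qquad x_3'=\frac{x_3\,y}{x_6},\qquad \psi_4'=\frac{\psi_4\,x_6}{y},\\
\label{eq:new2}
\psi_2'=\psi_2\psi_3\Bigl(1+\frac1{x_3'}\Bigr)
=\psi_2\Bigl(\psi_3+\bpsi_3\frac{x_6}{y}\Bigr)
=\psi_2\Bigl(1-h\,\frac{\bpsi_3}{y}\Bigr).
\end{gather}
\end{subequations}

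We next find the $h$ for which these formulas give values in $(0,1)$. For $\psi_7'$ and $\psi_8'$ the conditions are $h<\psi_7$ and $h<\psi_8$. For $\psi_6'$ we then need $y>0$, which also puts $\psi_3'$ in $(0,1)$ and makes $\psi_4'$ and $\psi_2'$ positive. The remaining conditions $\psi_4'<1$ and $\psi_2'<1$ read $y>\psi_4x_6$ and $y>\psi_2\bpsi_3x_6/(1-\psi_2\psi_3)$, and either one implies $y>0$. The admissible $h$ thus form the open interval $I(\bom)$, containing $0$, given by
\begin{equation}
\label{eq:interval}
-\min_{t,k}\left[x_{6tk}\min\left\{\bpsi_{4tk},\ \frac{\bpsi_{2t}}{1-\psi_{2t}\psi_{3tk}}\right\}\right]
<h<\min\Bigl\{\psi_8,\ \min_k\psi_{7k}\Bigr\}.
\end{equation}

For any $h\in I(\bom)$, let $\bom^h$ be the list of matrices defined by \eqref{eq:new}. Reversing the steps shows that it agrees with $\bom$ on \eqref{eq:seven}. Also $\bom^0=\bom$, and different values of $h$ give different values of $\psi_8'$. It remains only to decide when $\bom^h$ satisfies \eqref{eq:model}.

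\section{The parameter restrictions in detail}

\begin{lemma}
Let $z$ be a positive matrix of rank one, and let $c\neq0$ be a number such that $z+c$ is positive. Then $z+c$ has rank one if and only if $z$ is one-way.
\end{lemma}

\begin{proof}
Write $z_{tk}=u_tv_k$. The minor of $z+c$ in rows $t,r$ and columns $k,l$ is
\[
(u_tv_k+c)(u_rv_l+c)-(u_tv_l+c)(u_rv_k+c)=c\,(u_t-u_r)(v_k-v_l).
\]
These minors all vanish if and only if $u$ or $v$ is constant.
\end{proof}

\subsection{Implications for $\psi_6$, $\psi_3$, $\psi_4$ and $\psi_2$}
\label{sec:impl}

Fix a nonzero $h\in I(\bom)$. By \eqref{eq:new1}, the requirements \eqref{eq:model} on $\bom^h$ hold for $s=1,5,7,8$. Since $x_6'=(x_6+h)/(1-h)$, the lemma shows that $x_6'$ has rank one if and only if
\begin{equation}
\label{eq:R6}
x_6\text{ is one-way.}
\end{equation}
Assume this. Then $y$ has rank one, and so do $x_3'=x_3y/x_6$ and $y/x_4$. By \eqref{eq:new6},
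\[
\frac{x_6}{x_4'}=\frac{x_6}{\psi_4'}-x_6=\frac{y}{\psi_4}-(y-h)=\frac{y}{x_4}+h .
\]
A second use of the lemma shows that $x_4'$ has rank one if and only if
\begin{equation}
\label{eq:R4}
y/x_4\text{ is one-way.}
\end{equation}
Finally, by \eqref{eq:new2}, the matrix $\psi_2'$ is free of $k$ if and only if
\begin{equation}
\label{eq:R2}
\bpsi_3/y\text{ is free of }k.
\end{equation}

\subsection{Putting the pieces together}

\begin{theorem}
In the model above, with all branch probabilities in $(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] The parameter vectors other than $\bom$ that give the same distribution as $\bom$ are exactly the $\bom^h$ for which $h\in I(\bom)\setminus\{0\}$ and \eqref{eq:R6}--\eqref{eq:R2} hold, where $y=x_6+h$.
\item[(ii)] The distribution always determines the Attempt and LexSel parameters. It determines all of $\bom$ whenever $\bth{6}\neq\bzero$ and $\bde{6}\neq\bzero$. If $T,K\geq2$, the unidentified vectors form a set of Lebesgue measure zero.
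\item[(iii)] The model is not identifiable for any $T$ and $K$. Indeed, any choice of $\psi_1,\psi_2,\psi_5,\psi_7,\psi_8$ allowed by the model, together with any one-way $\psi_6$, extends to an unidentified parameter vector.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) was proved in Sections~\ref{sec:high} and~\ref{sec:impl}. Part (ii) follows from \eqref{eq:new1} and \eqref{eq:R6}, because \eqref{eq:R6} says that $\bth{6}=\bzero$ or $\bde{6}=\bzero$, and for $T,K\geq2$ each of these is a proper linear constraint.

For (iii), choose $0<h<\min\{\psi_8,\min_k\psi_{7k}\}$ and put $y=x_6+h$. Choose $0<\lambda<1/\max_{t,k}y_{tk}$ and set
\[
x_4=y,\qquad \psi_3=1-\lambda y .
\]
Then $x_3$ and $x_4$ are positive and one-way, so we have a parameter vector $\bom$. The number $h$ satisfies \eqref{eq:interval}, and both $y/x_4$ and $\bpsi_3/y$ are constant. By (i), $\bom$ is not identified.
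\end{proof}

\subsection{Reading off the three cases}
\label{sec:cases}

The proof is complete. For comparison with \citet{womack}, we now express its conditions in terms of abilities and difficulties. Condition \eqref{eq:R6} leaves the three cases below, of which they treat the first.

\begin{center}
\begin{tabular}{lll}
\toprule
Case & Condition \eqref{eq:R4} & Condition \eqref{eq:R2}\\
\midrule
$\bth{6}=\bzero,\ \bde{6}\neq\bzero$ & $\bth{4}=\bzero$ or $y_ke^{\delta_{k4}}$ constant & $\bth{3}=\bzero$ and $\bpsi_{3k}/y_k$ constant\\
$\bth{6}\neq\bzero,\ \bde{6}=\bzero$ & $\bde{4}=\bzero$ or $y_te^{-\theta_{t4}}$ constant & $\bde{3}=\bzero$\\
$\bth{6}=\bzero,\ \bde{6}=\bzero$ & $\bth{4}=\bzero$ or $\bde{4}=\bzero$ & $\bde{3}=\bzero$\\
\bottomrule
\end{tabular}
\end{center}

Every entry but the top right one is a direct substitution from \eqref{eq:irt}. For that entry, \eqref{eq:R2} says that $\bpsi_{3tk}=\lambda_ty_k$. Then $x_3+1=1/\bpsi_3$ has rank one, so $x_3$ is one-way by the lemma. It depends on $k$ because $y$ does. Hence $\bth{3}=\bzero$ and $\lambda_t=\lambda$ is constant. The converse is immediate.

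\paragraph{The earlier family.}
In the first case, \eqref{eq:new2} shows that $\xi=\psi_{2t}/\psi_{2t}'=1/(1-h\lambda)$ is a constant. With $\eta=1-h$, we have $1-\eta+\eta\psi_{6k}=\psi_{6k}'=y_k\bpsi_{6k}$, and so
\[
\psi_{3k}=1-\lambda y_k=\frac{(1-\eta+\eta\psi_{6k})/\xi-\psi_{6k}}{(1-\eta)(1-\psi_{6k})}.
\]
This is the formula of \citet[Section 6.1.4]{womack}. The requirement $0<\lambda y_k<1$ says that $\xi$ lies strictly between $1$ and $y_k/x_{6k}=\psi_{6k}'/\psi_{6k}$. For $\eta<1$ this is their range $1<\xi<\psi_{6k}'/\psi_{6k}$, and for $\eta>1$ both inequalities must be reversed. Any $\psi_4$ that depends only on $k$ satisfies \eqref{eq:R4}, so part (i) recovers their whole family.

\paragraph{A correction.}
\citet[Section 6.1.2]{womack} assert that $\bth{4}=\bzero$ is necessary in the first case. The table shows a second possibility, and it does occur. Take $T=K=2$, with rows indexing respondents. Choose any $\psi_1=\psi_1'$, $\psi_5=\psi_5'$ and $\psi_2$ allowed by the model, put $\psi_2'=\frac78\psi_2$, and let
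\begin{align*}
(\psi_{6k})&=\bigl(\tfrac13,\tfrac35\bigr), &
(\psi_{3k})&=\bigl(\tfrac34,\tfrac12\bigr), &
x_4&=\begin{pmatrix}1&2\\2&4\end{pmatrix}, &
\psi_7=\psi_8&=\tfrac34,\\
(\psi_{6k}')&=\bigl(\tfrac23,\tfrac45\bigr), &
(\psi_{3k}')&=\bigl(\tfrac67,\tfrac47\bigr), &
x_4'&=\begin{pmatrix}1/3&1\\1/2&3/2\end{pmatrix}, &
\psi_7'=\psi_8'&=\tfrac12 .
\end{align*}
Here $h=\frac12$ and $(y_k)=(1,2)$. Both vectors satisfy \eqref{eq:model} and they agree on \eqref{eq:seven}, yet $x_4$ and $x_4'$ both depend on $t$.

\paragraph{How the cases differ.}
In the first case, \eqref{eq:R2} prescribes the ratio $(x_{6k}+h)/(x_{6l}+h)$ for two items with $x_{6k}\neq x_{6l}$. This determines $h$, so at most one other vector shares the distribution of $\bom$. In the other two cases a whole curve of vectors can share it. For example, if $\bde{3}=\bde{4}=\bde{6}=\bzero$, then \eqref{eq:R6}--\eqref{eq:R2} hold for every $h\in I(\bom)$.

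\end{document}
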